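# A Sharp Lower Bound on the Number of Consensus Equations in Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The method SLAM of Lu et al. treats a decentralized bilevel problem with $d$ upper-level and $q$ lower-level variables by driving $d+q$ network averages to zero. Later methods add an adjoint variable and use $d+2q$ averages. We show that the larger number is necessary for every *averaging scheme*. In such a scheme all nodes apply the same rule, with unrestricted access to their own losses, and the guarantee is stable as the network grows.

For problems with a common lower-level Hessian, prescribed heterogeneity bounds and unrestricted smoothness constants, we also find the smallest attainable stationarity error. With $d+q$ averages it equals the worst-case bias of SLAM. With more averages we determine it within a factor of two, and it first vanishes at $d+2q$. The error attained at $d+q$ is also unavoidable for any algorithm, however much it communicates, that sees the upper level only through SLAM's local implicit gradients. A two-node instance shows that the main convergence theorem of SLAM fails as stated, and we give the exact condition under which its oracle suffices. Finally, for smooth problems with $L$ strongly convex levels of dimensions $d_1,\dots,d_L$, the error of an averaging scheme can be made zero exactly when it uses at least $\sum_\ell 2^{\ell-1}d_\ell$ averages.

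## 1 Introduction

We study decentralized bilevel optimization (DBO) with consensus at both levels, as formulated by Lu et al. [1]. Each of $n$ nodes in a connected graph holds an upper level (UL) loss $f_i$ and the losses of $m$ lower level (LL) tasks. Stack the variables of all tasks into $y\in\mathbb R^q$, and let $g_i$ be the sum of the task losses at node $i$. On the consensus subspace the problem is

$$
\min_{x\in\mathbb R^d}\ F(x)\triangleq\frac1n\sum_{i=1}^n f_i(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}\frac1n\sum_{i=1}^n g_i(x,y). \tag{1}
$$

**Consensus Variables in Multi-agent Learning.** In multi-agent actor-critic methods and in networked meta-learning, $x$ and $y$ are both large models. Every further vector on which the nodes must agree costs memory and bandwidth. The stochastic linearized augmented Lagrangian method (SLAM) [1] is economical in this respect. Its nodes agree only on $x$ and $y$, and each node forms its UL direction from its own derivatives. Theorem 1 of [1] asserts the rate $\mathcal O(1/\sqrt{nT})$ under a hypothesis that makes the LL Hessians equal. We ask how accurate a method of this size can be, and how much each additional network average can help.

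**Related Theoretical Works.** It is known that the mean of local hypergradients can differ from $\nabla F$ [2, 3, 4]. Chen, Huang and Ma [2] use local hypergradients when the LL data are homogeneous, and otherwise estimate a $q\times d$ matrix over the network. D-SOBA [6] and SPARKLE [7] follow the adjoint formulation of [5] and share one extra vector in $\mathbb R^q$. The fully first-order method of [8] shares two copies of the LL variable. These works show that one formula is biased and that certain repairs succeed. They do not exclude a better local formula or a cheaper repair. Existing lower bounds count communication rounds [9] or oracle calls, as in the recent bilevel results [10, 11], and do not address this question.

Our measure is a version of *identification complexity* from the theory of property elicitation [12, 13, 14]. From that theory we take the observation that the distributions accepted by $N$ moment equations form a flat of codimension at most $N$. Counting real-valued messages goes back to Mount and Reiter [15], and bounding their number by the rank of a Hessian goes back to Abelson [16]. Our quantitative bound uses the localization method of convex geometry [17, 18]. Lemma 2 is a discrete form of Eldan's process [19], with constrained directions in the spirit of Klartag [20]. To our knowledge, the resulting bounds for DBO are new.

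**Table 1.** Number of averaged scalar equations and the resulting error in $\|\nabla F\|$. The heterogeneity sums $S_k$ are defined in (5). Rows marked † assume a common LL Hessian.

| Work | Equations | Error | Applies to |
|---|---|---|---|
| SLAM [1]† | $d+q$ | $S_0$ (shown here) | one method |
| Chen et al. [2] | $d+q+dq$ | $0$ | one method |
| D-SOBA, SPARKLE [6, 7] | $d+2q$ | $0$ | one family |
| **This work**† | $d+q$ | exactly $S_0$ | best averaging scheme |
| **This work**† | $d+q+k$, $1\le k\le q$ | between $S_k/2$ and $\min\{S_k,S_{k-1}/2\}$ | best averaging scheme |

**Main Contributions of This Work.**

► We prove that an averaging scheme needs $d+2q$ equations to reach zero error, even under the Hessian hypothesis of [1]. Under that hypothesis we find the optimal error for every smaller number, exactly at $d+q$ and within a factor of two above it (Theorem 1).

► We show that no algorithm that sees the UL only through local implicit gradients can improve on the error $S_0$. We also characterize the LL problems for which this oracle suffices (Theorem 2). Section 4 gives a counterexample to [1, Theorem 1].

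► We prove that the doubling caused by adjoint variables is unavoidable at every level of a smooth, strongly convex hierarchy. For $L$ scalar levels, an averaging scheme with zero error needs $2^L-1$ equations (Theorem 3).

The supplement contains all proofs.

## 2 Averaging Framework

**Local and global implicit gradients.** Define the response matrix of node $i$ by

$$J_i=-[\nabla^2_{yy}g_i]^{-1}\nabla^2_{yx}g_i\in\mathbb R^{q\times d}.$$

Let $J_{i,j}\in\mathbb R^d$ be its $j$th row, and let $c_{i,j}=\partial f_i/\partial y_j$. The *local implicit gradient* of [1, Eq. (23)] is

$$
\overline\nabla f_i(x,y)=\nabla_xf_i+\sum_{j=1}^q c_{i,j}J_{i,j}. \tag{2}
$$

If all nodes have the same LL Hessian, the Jacobian of $y^*$ is the mean of the $J_i$. The chain rule then gives

$$
\frac1n\sum_i\overline\nabla f_i(x,y^*(x))=\nabla F(x)+\sum_{j=1}^q\operatorname{Cov}_i(c_{i,j},J_{i,j}), \tag{3}
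$$

where the covariance is over a uniformly chosen node.

**Averaging schemes.** A scheme of *width* $N$ consists of:

- a set $Z$ of shared states;
- readouts $X:Z\to\mathbb R^d$ and $Y:Z\to\mathbb R^q$;
- a local rule $\Phi(f_i,g_i;z)\in\mathbb R^N$.

The network seeks a zero of the residual

$$
\mathcal R(z)=\frac1n\sum_{i=1}^n\Phi(f_i,g_i;z). \tag{4}
$$

The set $Z$ is arbitrary. The rule may be discontinuous and may use the entire functions $f_i$ and $g_i$, so it can take derivatives of any order or solve local subproblems. It may not depend on the index $i$ or on $n$.

**A special case (SLAM).** Consider a fixed point of SLAM with exact gradients. The dual updates force consensus, and summing the primal updates over the nodes cancels the multipliers. What remains is $\mathcal R(z)=0$ with $z=(x,y)$ and $\Phi=(\overline\nabla f_i,\nabla_yg_i)$. The width is $d+q$.

**A special case (adjoint methods).** The methods in [5, 6, 7] use $z=(x,y,v)$ and

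$$\Phi=\big(\nabla_xf_i-\nabla^2_{xy}g_i\,v,\ \ \nabla_yg_i,\ \ \nabla^2_{yy}g_i\,v-\nabla_yf_i\big).$$

The width is $d+2q$. The zeros correspond exactly to the stationary points of $F$, whether or not the Hessians agree.

## 3 Theoretical Results

### 3.1 Assumptions

Fix $d,q\ge1$ and positive numbers $\zeta_{f,j},\zeta_{g,j}$ for $j\in[q]$. Let $\mathcal C$ be the class of instances of (1), of any size $n$, that satisfy the following.

**A1. (Regularity, as in [1])** The maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are Lipschitz. Each $g_i$ is strongly convex in $y$, uniformly in $x$, and each $f_i(x,y^*(x))$ is bounded below. The constants may depend on the instance.

**A2. (Common LL Hessian)** The function $\nabla^2_{yy}g_i$ does not depend on $i$.

**A3. (Heterogeneity)** For every $j$, at every point $(x,y^*(x))$,

$$\operatorname{Var}_i(c_{i,j})\le\zeta_{f,j}^2,\qquad \mathbb E_i\|J_{i,j}-\mathbb E_iJ_{i,j}\|^2\le\zeta_{g,j}^2 .$$

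Given A1, condition A2 is equivalent to the extra hypothesis of [1, Theorem 1]. Indeed, setting $y_i=y_i'$ in that hypothesis gives A2, and the converse follows from the Lipschitz continuity of the Hessian. Every instance satisfying A1 satisfies A3 with some constants.

Order the coordinates so that the products $\delta_j=\zeta_{f,j}\zeta_{g,j}$ are nonincreasing, and set

$$
S_k=\sum_{j>k}\delta_j,\qquad 0\le k\le q. \tag{5}
$$

An instance in $\mathcal C$ need not have an exact stationary point. We therefore ask for a zero of (4) only on *confining* instances, meaning those with $\langle\nabla F(x),x\rangle>S_0\|x\|$ on some sphere centered at the origin.

**Definition 1.** A scheme has *errors $(\epsilon,\epsilon')$ on $\mathcal C$* if the following hold.

- **(C1)** Every confining instance has a state $z$ with $\mathcal R(z)=0$.
- **(C2)** Fix $z$ and a finite list of loss pairs $(f,g)$. Take any sequence of instances in $\mathcal C$ whose nodes hold pairs from this list and for which $\mathcal R(z)\to0$. Along this sequence,
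$$\limsup\|\nabla F(X(z))\|\le\epsilon,\qquad \limsup\|Y(z)-y^*(X(z))\|\le\epsilon'.$$

Condition (C2) says that a small residual certifies accuracy, with a tolerance that does not shrink as nodes are added. Let $\mathcal E(N)$ be the infimum of $\epsilon$ over all schemes of width $N$ that have some finite $\epsilon'$.

### 3.2 Lower Bounds and Their Tightness

**Theorem 1.** *(Optimal error of averaging schemes) Under A1–A3, we have $\mathcal E(N)=\infty$ for $N<d+q$, and*

$$
\mathcal E(d+q)=S_0, \tag{6a}
$$

$$
\tfrac12S_k\ \le\ \mathcal E(d+q+k)\ \le\ \min\{S_k,\ \tfrac12S_{k-1}\},\qquad 1\le k\le q. \tag{6b}
$$

*In particular, $\mathcal E(N)=0$ if and only if $N\ge d+2q$. The upper bounds hold with $\epsilon'=0$, and the equations of SLAM attain (6a).*

*Remark 1.* The local implicit gradient is therefore a minimax optimal rule of its width, although its error is positive. The bounds also interlace:
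$$\mathcal E(d+q+k+1)\le S_k/2\le\mathcal E(d+q+k).$$
So the lower bound is attained with one more equation.

*Remark 2.* Width counts the equations that hold at equilibrium. It does not count rounds or bits. The hard instances use large networks and large Lipschitz constants. The absence of node identifiers matters: with identifiers, $z$ could list the losses of every node, and a single equation could check the list. The scheme attaining $S_{k-1}/2$ serves to show tightness, and we do not claim an iteration that solves its equations.

The next result needs none of these restrictions on communication. Call an algorithm *local-implicit* if it receives all the functions $g_i$, all the maps $\overline\nabla f_i$, and bounds on the problem constants, but nothing else about the $f_i$. It may be centralized and randomized, and it may run for any length of time.

**Theorem 2.** *(Limits of the local implicit gradient oracle)*

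*(a) For every even $n$, every $\eta>0$ and every local-implicit algorithm with output $\hat x$, some $n$-node instance in $\mathcal C$ has*
$$\mathbb E\|\nabla F(\hat x)\|^2\ge(1-\eta)S_0^2.$$
*Conversely, on every instance in $\mathcal C$, descent along the left side of (3) with a small constant step gives $\frac1T\sum_{r=1}^T\|\nabla F(x^r)\|^2\le S_0^2+\mathcal O(1/T)$.*

*(b) Fix LL losses satisfying A1, with or without A2, and consider the condition*

$$
J_1(x,y^*(x))=\dots=J_n(x,y^*(x))\quad\text{for all }x. \tag{7}
$$

*If (7) holds, the mean local implicit gradient at $(x,y^*(x))$ equals $\nabla F(x)$ for all UL losses. If (7) fails, there are a constant $c>0$ and two choices of UL losses satisfying A1 such that every local-implicit algorithm has $\mathbb E\|\nabla F(\hat x)\|^2\ge c$ on one of them.*

*Remark 3.* The oracle of SLAM thus requires agreement of the response matrices. Agreement of the Hessians is not sufficient, by part (a). It is also not necessary, since positive multiples of one LL loss satisfy (7).

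We next consider $L$ levels with variables $x^{(\ell)}\in\mathbb R^{d_\ell}$. Each node holds $L$ infinitely differentiable functions of all the variables, and $h_\ell$ denotes the network mean of the $\ell$th one. Starting from the last level, let $H_\ell(x^{(1)},\dots,x^{(\ell)})$ be $h_\ell$ with all later variables replaced by their responses. The response of level $\ell$ is the minimizer of $H_\ell$ over $x^{(\ell)}$.

Call an instance *regular* if every $H_\ell$ is $\frac12$-strongly convex in $x^{(\ell)}$. Define the error of a scheme as in Definition 1, with $F=H_1$, with (C1) required on all regular instances, and with no requirement on the lower variables.

**Theorem 3.** *(Exponential width for many levels) Let $N^*=\sum_{\ell=1}^L2^{\ell-1}d_\ell$. On regular $L$-level instances, some averaging scheme of width $N^*$ has error zero. There is a constant $c>0$, depending only on the dimensions, such that every averaging scheme of smaller width has error at least $c$.*

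*Remark 4.* The constant $c$ is the same for all schemes. Hence a family of biased schemes, such as a penalty method with a tunable parameter, also needs width $N^*$ if its bias is to tend to zero.

## 4 Worked Examples

**Two Nodes on Which SLAM Fails.** Join two nodes, labeled $+$ and $-$, by an edge. Let $d=q=1$ and

$$g_\pm(x,y)=\tfrac12(y\mp x)^2,\qquad f_\pm(x,y)=\sin(x\mp y),$$

and use exact local gradients. All hypotheses of [1, Theorem 1] hold, and both LL Hessians equal $1$. Here $y^*(x)=0$ and $F(x)=\sin x$. Since $J_\pm=\pm1$, formula (2) gives $\overline\nabla f_\pm\equiv0$.

The mean UL iterate of SLAM changes by a multiple of the mean local implicit gradient, so it never moves. Started at $\bar x^1=0$, SLAM has $|F'(\bar x^r)|^2=1$ for all $r$ and all step sizes. This contradicts the bound (10a) of [1].

The discrepancy comes from [1, Lemma 1]. That lemma pairs the mixed derivative of each node only with the UL gradient of the same node, and so its network mean differs from $\nabla F$ by the covariance in (3). One might instead read the gradient in (10a) as that network mean. The bound fails under this reading too: for $f_\pm=\pm\sin y$, the mean equals $1$ at every $x$.

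**Many Scalar Tasks.** Take $d=1$ and $100$ scalar tasks with $\delta_j=1$. Theorem 1 gives the following values.

| Width $N$ | $\le100$ | $101$ | $102$ | $151$ | $200$ | $201$ |
|---|---|---|---|---|---|---|
| $\mathcal E(N)$ | $\infty$ | $100$ | $[49.5,50]$ | $[25,25.5]$ | $[0.5,1]$ | $0$ |

## 5 Concluding Remark

Among averaging schemes, SLAM has the smallest worst-case error possible at its width, and adjoint methods have the smallest width at which the error vanishes. Neither a different local formula nor a longer run with the same oracle removes the error of SLAM. The exact value of $\mathcal E(N)$ inside the interval (6b) remains open.

## References

[1] S. Lu, S. Zeng, X. Cui, M. S. Squillante, L. Horesh, B. Kingsbury, J. Liu, M. Hong. A stochastic linearized augmented Lagrangian method for decentralized bilevel optimization. NeurIPS, 2022.

[2] X. Chen, M. Huang, S. Ma. Decentralized bilevel optimization. arXiv:2206.05670.

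[3] D. A. Tarzanagh, M. Li, C. Thrampoulidis, S. Oymak. FedNest: Federated bilevel, minimax, and compositional optimization. ICML, 2022.

[4] J. Li, F. Huang, H. Huang. Communication-efficient federated bilevel optimization with global and local lower level problems. arXiv:2302.06701.

[5] M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.

[6] B. Kong, S. Zhu, S. Lu, X. Huang, K. Yuan. Decentralized bilevel optimization: A perspective from transient iteration complexity. arXiv:2402.03167.

[7] S. Zhu, B. Kong, S. Lu, X. Huang, K. Yuan. SPARKLE: A unified single-loop primal-dual framework for decentralized bilevel optimization. arXiv:2411.14166.

[8] X. Wang, X. Chen, S. Ma, T. Zhang. Fully first-order methods for decentralized bilevel optimization. arXiv:2410.19319.

[9] H. Sun, M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. arXiv:1804.02729.

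[10] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.

[11] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[12] N. Lambert, D. Pennock, Y. Shoham. Eliciting properties of probability distributions. ACM EC, 2008.

[13] R. Frongillo, I. Kash. Elicitation complexity of statistical properties. Biometrika, 2021.

[14] J. Finocchiaro, R. Frongillo, B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. NeurIPS, 2021.

[15] K. Mount, S. Reiter. The informational size of message spaces. J. Economic Theory, 1974.

[16] H. Abelson. Lower bounds on information transfer in distributed computations. J. ACM, 1980.

[17] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. Random Structures & Algorithms, 1993.

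[18] M. Fradelizi, O. Guédon. A generalized localization theorem and geometric inequalities for convex bodies. Advances in Mathematics, 2006.

[19] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[20] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. J. Geometric Analysis, 2018.

[21] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Functional Analysis, 1976.

[22] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

# Supplementary Material

## A Preliminaries

We use three known facts.

1. If a probability measure on $\mathbb R^D$ has a log-concave density with respect to the standard Gaussian measure, its covariance matrix satisfies $\Sigma\preceq I$ [21].
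2. A continuous vector field on a ball that points strictly outward on the boundary has a zero. This follows from Brouwer's theorem.
3. Under A1, $\nabla F$ is Lipschitz with some constant $L_F$ [22, Lemma 2.2].

A *type* is a vector $\theta=(a,b,s,t)\in\mathbb R^d\times\mathbb R^q\times\mathbb R^q\times\mathbb R^q$. Let $w$ be a probability vector on a finite set of types, and let bars denote means under $w$. We call $w$ *admissible* if each $s_j$ and each $t_j$ has variance strictly less than $1$.

**Lemma 1.** *Suppose a scheme of width $N$ has finite errors $(\epsilon,\epsilon')$ on $\mathcal C$. Let $\Theta$ be a finite set of types with all $|s_j|\le R$, and let $w_0$ be an admissible rational probability vector on $\Theta$. Then there are $\phi:\Theta\to\mathbb R^N$, $p\in\mathbb R^d$ and $\hat y\in\mathbb R^q$ such that $\mathbb E_{w_0}\phi=0$, and every admissible $w$ with $\mathbb E_w\phi=0$ satisfies*

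$$
\Big\|\bar a+\Big(\sum_j\delta_j\bar s_j\bar t_j\Big)e_1-p\Big\|\le\epsilon,\qquad \|\bar b-\hat y\|\le\epsilon'+R\|\zeta_g\|. \tag{8}
$$

*Proof.* Put $B=\max_\Theta\|a\|+RS_0\max_\Theta\|t\|_\infty$ and $M=2(B+\epsilon+S_0)$. Give a node of type $\theta$ the losses

$$
f_\theta=M\sqrt{1+\|x\|^2}+\langle a,x\rangle+\sum_j\zeta_{f,j}t_jy_j,\qquad g_\theta=\frac12\sum_j(y_j-b_j-\zeta_{g,j}s_jx_1)^2 .
$$

The function $g_\theta$ is separable in $y$, so it fits any division of the coordinates into tasks. A network with type frequencies $w$ has

$$
y_j^*(x)=\bar b_j+\zeta_{g,j}\bar s_jx_1,\qquad \nabla F(x)=\frac{Mx}{\sqrt{1+\|x\|^2}}+\bar a+\Big(\sum_j\delta_j\bar s_j\bar t_j\Big)e_1. \tag{9}
$$

Because $M>B+S_0$, each $f_\theta(x,y^*(x))$ is bounded below and the instance is confining. The rest of A1 is immediate, and every LL Hessian equals $I$. Moreover, $c_{i,j}=\zeta_{f,j}t_j$ and $J_{i,j}=\zeta_{g,j}s_je_1$. Hence every admissible rational $w$ gives an instance in $\mathcal C$.

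Apply (C1) to $w_0$ to obtain a state $z$. Set

$$\phi(\theta)=\Phi(f_\theta,g_\theta;z),\qquad x=X(z),\qquad \hat y=Y(z),\qquad p=-\frac{Mx}{\sqrt{1+\|x\|^2}}.$$

An admissible $w$ with $\mathbb E_w\phi=0$ is a limit of admissible rational vectors, and their residuals at $z$ tend to zero. So (C2) and (9) give the first inequality in (8), together with $\|\hat y-y^*(x)\|\le\epsilon'$.

Taking $w=w_0$ shows that $\|p\|\le B+\epsilon\le M/2$, and therefore $\|x\|\le1$. The second inequality in (8) now follows from (9). ∎

## B Lower Bound Analysis

Lemma 1 allows us to reweight a network in any way that preserves $N$ moments. Lemma 2 constructs such reweightings that move the mean a long way while keeping the heterogeneity bounded. These two lemmas give the lower bound in (6b). The sharper constant in (6a) needs a separate argument.

### B.1 Localization under Moment Constraints

**Lemma 2.** *Let $\gamma$ be the standard Gaussian measure conditioned on $[-R,R]^D$. Let $\phi$ be a bounded measurable map into $\mathbb R^N$ with $\mathbb E_\gamma\phi=0$. For every $\eta>0$, the measure $\gamma$ is a finite mixture $\sum_r\alpha_r\nu_r$ of probability measures such that*

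$$\mathbb E_{\nu_r}\phi=0,\qquad \operatorname{Cov}(\nu_r)\preceq I,\qquad \sum_r\alpha_r\operatorname{tr}\operatorname{Cov}(\nu_r)\le N+\eta .$$

*Proof.* Start from the mixture with the single component $\gamma$. Throughout the construction, every component will have a log-concave density with respect to the Gaussian measure and will give $\phi$ mean zero. By Fact 1, its covariance is then at most $I$.

Call a component $\nu$, with mean $\mu$ and covariance $\Sigma$, *active* if $\operatorname{tr}\Sigma>N+\eta/2$. The top $N$ eigenvalues of $\Sigma$ sum to at most $N$. So for an active component, the next eigenvalue exists and is at least $\eta/(2D)$.

In the span of the top $N+1$ eigenvectors, choose a unit vector $u$ that solves the $N$ homogeneous linear equations

$$\mathbb E_\nu[\phi(\xi)\langle u,\xi-\mu\rangle]=0.$$

Let $\rho=4R\sqrt D$. Replace $\nu$ by the equal mixture of

$$d\nu_\pm=\big(1\pm\langle u,\xi-\mu\rangle/\rho\big)\,d\nu .$$

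Both factors are affine and positive on the cube, hence log-concave, and both have mean one under $\nu$. By the choice of $u$, both new measures give $\phi$ mean zero. Their means are $\mu\pm\Sigma u/\rho$, and $\|\Sigma u\|\ge\eta/(2D)$.

At each stage, split all active components. If their total weight is $\beta$, then $\sum_r\alpha_r\|\mu_r\|^2$ grows by at least $\beta(\eta/(2D\rho))^2$. This sum never exceeds $DR^2$, so at some stage $\beta\le\eta/(2D)$. At that stage the mean trace is at most $N+\eta/2+D\beta\le N+\eta$. ∎

### B.2 Proof of Theorem 1

#### B.2.1 The Lower Bound in (6b)

The case $k=q$ is trivial. Let $k<q$, $N=d+q+k$ and $D=d+2q$, and take a scheme of width $N$ with finite errors $(\epsilon,\epsilon')$. Fix $\eta\in(0,\frac12)$. Below, the constants in $\mathcal O(\eta)$ depend only on $D$ and the $\delta_j$.

*The network.* Choose $R$ so that each coordinate has variance at least $1-\eta$ under the measure $\gamma$ of Lemma 2. Divide $[-R,R]$ into intervals of equal probability and length at most $\eta$. Let $\pi$ round each coordinate to the conditional mean of its interval. Then

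$$\mathbb E_\gamma\pi=0,\qquad \|\pi(\xi)-\xi\|_\infty\le\eta.$$

Write $\pi=(\pi^a,\pi^b,\pi^t)\in\mathbb R^d\times\mathbb R^q\times\mathbb R^q$, and define

$$\theta(\xi)=\big(\Lambda\pi^a,\ \Lambda\pi^b,\ (1-\eta)\pi^t,\ (1-\eta)\pi^t\big),\qquad \Lambda=\frac{2\epsilon+S_0R^2+2\epsilon'+2R\|\zeta_g\|}{\eta}.$$

The law $w_0$ of $\theta(\xi)$ under $\gamma$ is uniform on a finite set and has mean zero.

If $\operatorname{Cov}(\nu)\preceq I$, then under $\nu$ each $s_j$ and $t_j$ has standard deviation at most $(1-\eta)(1+\eta)<1$. So the law of $\theta(\xi)$ under any such $\nu$ is admissible. This includes $w_0$.

*Reweighting.* Apply Lemma 1 to $w_0$, and then apply Lemma 2 to $\phi\circ\theta$. Put $\mu_r=\mathbb E_{\nu_r}\xi$ and $\tilde\mu_r=\mathbb E_{\nu_r}\pi$. Comparing (8) for $\nu_r$ with (8) for $w_0$ gives

$$
\Big\|\Lambda\tilde\mu_r^a+(1-\eta)^2\sum_j\delta_j(\tilde\mu^t_{r,j})^2e_1\Big\|\le2\epsilon,\qquad \|\Lambda\tilde\mu_r^b\|\le2\epsilon'+2R\|\zeta_g\|. \tag{10}
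$$

By the choice of $\Lambda$, both $\tilde\mu_r^a$ and $\tilde\mu_r^b$ have norm at most $\eta$. Hence the first $d+q$ coordinates of $\mu_r$ are at most $2\eta$ in absolute value.

*Displacement of the mean.* The law of total variance gives

$$\sum_r\alpha_r\|\mu_r\|^2\ge D(1-\eta)-N-\eta .$$

It also shows that $u_j\triangleq\sum_r\alpha_r(\mu^t_{r,j})^2$ lies in $[0,1]$. Since $D-N=q-k$, we obtain $\sum_ju_j\ge q-k-\mathcal O(\eta)$. The $\delta_j$ are nonincreasing, so

$$
\sum_j\delta_ju_j-S_k=\sum_{j\le k}\delta_ju_j-\sum_{j>k}\delta_j(1-u_j)\ \ge\ \delta_{k+1}\Big(\sum_ju_j-(q-k)\Big)\ \ge\ -\mathcal O(\eta).
$$

*Conclusion.* We have $\sum_r\alpha_r\tilde\mu_r=0$. Rounding moves each coordinate by at most $\eta$, so $\sum_r\alpha_r(\tilde\mu^t_{r,j})^2\ge u_j-2\eta$. Averaging the first coordinate of the first vector in (10) with the weights $\alpha_r$ therefore yields

$$2\epsilon\ge(1-\eta)^2\big(S_k-\mathcal O(\eta)\big).$$

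Letting $\eta\to0$ gives $\epsilon\ge S_k/2$.

#### B.2.2 The Lower Bounds for $N\le d+q$

Take a scheme of width $N\le d+q$ with finite errors. Fix $h\in(0,2)$ and an integer $G\ge1$. Let

$$\mathcal A=\{\pm e_1,\dots,\pm e_{d+q}\},\qquad \Gamma=\{0,h,\dots,Gh\}^2 .$$

For $\Lambda\ge1$, assign to $(\alpha,\sigma,\tau)\in\mathcal A\times\Gamma$ the type with $(a,b)=\Lambda\alpha$, $s=\sigma\mathbf 1$ and $t=\tau\mathbf 1$.

Choose a strictly positive rational distribution $\nu_0$ on $\Gamma$ under which $\sigma$ and $\tau$ have variance less than $1$. Any such distribution close to a point mass will do. Put $w_0=\mathrm{unif}\otimes\nu_0$.

*The limit of large $\Lambda$.* Let $V$ be the space of real vectors on $\mathcal A\times\Gamma$ whose entries sum to zero. Define

$$P:V\to\mathbb R^{d+q},\qquad Pu=\sum u(\alpha,\sigma,\tau)\,\alpha .$$

This map is onto. For each $\Lambda$, Lemma 1 gives $\phi_\Lambda$ and $p_\Lambda$. Let $\Pi_\Lambda$ be the orthogonal projector of $V$ onto the subspace $\{u:\sum u\,\phi_\Lambda=0\}$, which has codimension at most $N$.

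There is a neighborhood of $0$ in $V$, independent of $\Lambda$, on which $w_0+u$ is an admissible probability vector. Comparing (8) at $w_0+\Pi_\Lambda u$ and at $w_0$ shows that the linear maps $\Lambda P\Pi_\Lambda$ are bounded uniformly in $\Lambda$. By (8) at $w_0$, the vectors $p_\Lambda$ are bounded too.

Choose a sequence $\Lambda\to\infty$ along which $\Pi_\Lambda$, $\Lambda P\Pi_\Lambda$ and $p_\Lambda$ all converge. The limit $\Pi$ of $\Pi_\Lambda$ is an orthogonal projector with $P\Pi=0$, and its range has codimension at most $N$. But $\ker P$ has codimension $d+q$. So $N<d+q$ is impossible, which proves $\mathcal E(N)=\infty$ in that range. For $N=d+q$, the map $\Pi$ is the projector onto $\ker P$.

Let $\nu$ be a strictly positive distribution on $\Gamma$ with both variances less than $1$. Put $u=\mathrm{unif}\otimes(\nu-\nu_0)$, which lies in $\ker P$. Then $w_0+\Pi_\Lambda u$ tends to $\mathrm{unif}\otimes\nu$, so it is admissible for large $\Lambda$ and satisfies (8).

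For these vectors, the first coordinate of $p_\Lambda-\bar a$ converges to an affine function of $\nu$. Write that function as $\mathbb E_\nu\psi$, where $\psi:\Gamma\to\mathbb R$. With $e(\sigma,\tau)=\psi(\sigma,\tau)-S_0\sigma\tau$, the limit of (8) reads

$$
\big|\mathbb E_\nu e+S_0\operatorname{Cov}_\nu(\sigma,\tau)\big|\le\epsilon. \tag{11}
$$

By continuity, (11) holds for every $\nu$ with both variances less than $1$, strictly positive or not.

*Summation over the grid.* Applying (11) to point masses gives $|e|\le\epsilon$ on $\Gamma$. In any cell of the grid, the uniform distributions on the two diagonals have variances $h^2/4<1$ and covariances $\pm h^2/4$. Subtracting the two resulting instances of (11) gives

$$\tfrac12\square e+\tfrac12S_0h^2\le2\epsilon,$$

where $\square e$ is the mixed second difference of $e$ on the cell.

Sum over the $G^2$ cells. The mixed differences telescope to four corner values, whose signed sum is at least $-4\epsilon$. Thus

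$$\tfrac12G^2S_0h^2\le2(G^2+1)\epsilon .$$

Letting $G\to\infty$ and $h\to2$ gives $\epsilon\ge S_0$.

#### B.2.3 The Upper Bounds

To check (C2), pass to a subsequence along which the frequencies of the listed loss pairs converge. At a fixed $x$, the quantities $y^*(x)$ and $\nabla F(x)$ and the variances in A3 are continuous in these frequencies. It therefore suffices to bound the errors for a weighted network that satisfies A2 and A3 and has residual exactly zero. In what follows, $\mathbb E$ denotes the mean over that network.

*Error $S_k$, for $0\le k\le q$.* Take $z=(x,y,\hat c_1,\dots,\hat c_k)$, and let $\Phi$ consist of

$$\nabla_yg_i,\qquad (c_{i,j}-\hat c_j)_{j\le k},\qquad \nabla_xf_i+\sum_{j\le k}\hat c_jJ_{i,j}+\sum_{j>k}c_{i,j}J_{i,j}.$$

For $k=0$ these are the equations of SLAM. At a zero, $y=y^*(x)$ and $\hat c_j=\mathbb Ec_{i,j}$. By (3), the last block then says that

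$$\nabla F(x)=-\sum_{j>k}\operatorname{Cov}(c_{i,j},J_{i,j}).$$

The Cauchy–Schwarz inequality and A3 give $\|\nabla F(x)\|\le S_k$.

*Error $S_{k-1}/2$, for $1\le k\le q$.* Take $z=(x,y,\hat c,\hat J,\varrho)$ with $\hat c\in\mathbb R^q$, $\hat J\in\mathbb R^{q\times d}$ and $\varrho\in[0,2S_{k-1}]$. Write

$$U_{i,j}=\frac{c_{i,j}-\hat c_j}{\zeta_{f,j}},\qquad W_{i,j}=\frac{J_{i,j}-\hat J_j}{\zeta_{g,j}} .$$

Let $\Phi$ consist of the four blocks

$$\nabla_yg_i,\qquad (U_{i,j})_{j<k},\qquad \sum_{j\ge k}\delta_j\big(U_{i,j}^2+\|W_{i,j}\|^2\big)-\varrho,$$

$$\nabla_xf_i+\sum_{j<k}\hat c_jJ_{i,j}+\sum_{j\ge k}\Big(c_{i,j}J_{i,j}-\tfrac12\delta_jU_{i,j}W_{i,j}\Big).$$

The width is $q+(k-1)+1+d=d+q+k$. When the first three blocks have mean zero, the mean of the fourth equals $\nabla F(x)$ plus

$$\sum_{j\ge k}\delta_j\Big(\operatorname{Cov}(U_j,W_j)-\tfrac12\mathbb E[U_jW_j]\Big)=\frac12\sum_{j\ge k}\delta_j\,\mathbb E\big[(U_j-2\mathbb EU_j)W_j\big].$$

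Since $\mathbb E(U_j-2\mathbb EU_j)^2=\mathbb EU_j^2$, the norm of this vector is at most

$$\frac14\sum_{j\ge k}\delta_j\,\mathbb E\big(U_j^2+\|W_j\|^2\big)=\frac\varrho4\le\frac{S_{k-1}}2 .$$

*Condition (C1).* For each $x$, set $y=y^*(x)$, and let $\hat c$ and $\hat J$ be the true means. In the second scheme, let $\varrho$ solve its own equation; by A3 this value lies in the allowed interval. In both schemes, the mean of the last block is then a continuous function of $x$ that stays within $S_0$ of $\nabla F(x)$. On a confining instance it has a zero by Fact 2. ∎

### B.3 Proof of Theorem 2

*Part (a).* Choose a smooth periodic function $\varphi$ with $|\varphi'|\le1$ such that the mean of $(\varphi')^2$ over a period is at least $1-\eta$. Give half of the nodes each sign in

$$g_\pm=\frac12\sum_j(y_j\mp\zeta_{g,j}x_1)^2,\qquad f_\pm=\sum_j\delta_j\,\varphi\big(x_1+\vartheta\mp y_j/\zeta_{g,j}\big).$$

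Then $J_{\pm,j}=\pm\zeta_{g,j}e_1$ and $c_{\pm,j}=\mp\zeta_{f,j}\varphi'$. So the instance lies in $\mathcal C$, with constants independent of the phase $\vartheta$. By (2), $\overline\nabla f_\pm\equiv0$. Hence the law of $\hat x$ does not depend on $\vartheta$.

On the other hand, $y^*\equiv0$ and $F(x)=S_0\varphi(x_1+\vartheta)$. The average of $\mathbb E\|\nabla F(\hat x)\|^2$ over a uniform phase is thus at least $(1-\eta)S_0^2$. Some fixed phase attains this bound.

For the converse, write the left side of (3) as $\nabla F+b$, where $\|b\|\le S_0$. A step of size $\lambda\le1/L_F$ satisfies

$$F(x^{r+1})\le F(x^r)-\frac\lambda2\|\nabla F(x^r)\|^2+\frac\lambda2\|b(x^r)\|^2 .$$

Summing over $r$ proves the claim.

*Part (b).* Let $J(x)$ be the Jacobian of $y^*$, and put $\omega_i(x)=\nabla_yg_i(x,y^*(x))$. Then

$$D\omega_i=\nabla^2_{yy}g_i\,(J-J_i),\qquad \sum_i\omega_i=0 .$$

If (7) holds, these identities force $J_i=J$ for all $i$. The chain rule then gives the first claim.

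If (7) fails, there are $i$, $x_0$ and $u$ with $D\omega_i(x_0)^\top u\ne0$. Give every node the UL loss $f_0(x)=\sqrt{1+\|x-x_0\|^2}$. At node $i$, add $\pm\psi$, where

$$\psi(x,y)=\sin\big\langle u,\nabla_yg_i(x,y)-\omega_i(x_0)\big\rangle .$$

Both choices satisfy A1. We have $\nabla_x\psi=\cos(\cdot)\nabla^2_{xy}g_i\,u$ and $\nabla_y\psi=\cos(\cdot)\nabla^2_{yy}g_i\,u$. So $\psi$ contributes nothing to (2), and the algorithm receives the same input in both cases.

The two gradients are $\nabla F_\pm=\nabla f_0\pm v$, where $v$ is continuous and $v(x_0)=D\omega_i(x_0)^\top u/n\ne0$. Consequently,

$$\tfrac12\big(\|\nabla F_+\|^2+\|\nabla F_-\|^2\big)=\|\nabla f_0\|^2+\|v\|^2 .$$

The second term is bounded away from zero on a ball around $x_0$, and the first is bounded away from zero outside that ball. So the sum has a positive infimum $c$. Taking expectations at $\hat x$ completes the proof. ∎

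### B.4 Proof of Theorem 3

#### B.4.1 A Scheme of Width $N^*$

Put $M_{L+1}=0$ and $M_\ell=d_\ell+2M_{\ell+1}$, so that $M_1=N^*$. By downward induction on $\ell$, we construct a system $E_\ell=0$ of $M_\ell$ equations in $M_\ell$ unknowns with three properties:

- It is linear in the losses, so it is a network mean of local expressions.
- For every value of the earlier variables it has exactly one solution, which includes the responses of levels $\ell,\dots,L$.
- Its Jacobian in the unknowns is nonsingular at that solution.

Start with $E_L=\nabla_{x^{(L)}}h_L$. Given $E_{\ell+1}$ with unknown $u$, introduce $v\in\mathbb R^{M_{\ell+1}}$ and set

$$E_\ell=\nabla_{(x^{(\ell)},u,v)}\big(h_\ell+\langle v,E_{\ell+1}\rangle\big).$$

The $v$-block determines $u$. The $u$-block then determines $v$, because $D_uE_{\ell+1}$ is nonsingular. With these values, implicit differentiation shows that the $x^{(\ell)}$-block equals $\nabla_{x^{(\ell)}}H_\ell$. This gradient has exactly one zero.

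The $(u,v)$-block of the Jacobian is

$$\begin{pmatrix}*&(D_uE_{\ell+1})^\top\\ D_uE_{\ell+1}&0\end{pmatrix},$$

which is nonsingular. Its Schur complement is the Hessian of $H_\ell$ in $x^{(\ell)}$, which is positive definite. This completes the induction.

The system $E_1$ satisfies (C1). For (C2), pass to convergent frequencies as in Section B.2.3. Uniform strong convexity and the implicit function theorem show, level by level, that the responses converge locally uniformly with all derivatives. So the limiting weighted instance is regular and $\nabla H_1$ converges. The limiting residual is zero, and hence so is the error.

#### B.4.2 The Lower Bound

*The hard family.* Put $r_\ell=2M_\ell$. A node has a type $\theta^{(1)}\in\mathbb R^{r_1}$. At level $\ell$, write

$$\theta^{(\ell)}=(a,s,\alpha,\beta)\in\mathbb R^{d_\ell}\times\mathbb R^{d_\ell}\times\mathbb R^{r_{\ell+1}}\times\mathbb R^{r_{\ell+1}},$$

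and define

$$h_\ell=\tfrac12\|x^{(\ell)}\|^2+x_1^{(\ell)}\langle s,x^{(\ell)}\rangle+\langle a,x^{(\ell)}\rangle+x_1^{(\ell+1)},\qquad \theta^{(\ell+1)}=\alpha+\beta\sin x_1^{(\ell)},$$

with $x_1^{(L+1)}=0$. All losses are affine in $\theta^{(1)}$, so a network has the same mean losses as a single node of the mean type. Levels $\ell,\dots,L$ depend on the earlier variables only through $\theta^{(\ell)}$.

*Claim.* For $\theta^{(\ell)}$ near $0$, levels $\ell,\dots,L$ are regular. Moreover, the first coordinate $V_\ell(\theta^{(\ell)})$ of the level-$\ell$ response is smooth, and its Hessian at $0$ is nonsingular.

We prove the claim by downward induction, starting with $V_{L+1}=0$ on $\mathbb R^0$. Abbreviate $x=x^{(\ell)}$ and $\theta=\theta^{(\ell)}$. Since $\|\theta^{(\ell+1)}\|\le2\|\theta\|$ for all $x$, the induction hypothesis applies when $\theta$ is small. It gives

$$H_\ell=\tfrac12\|x\|^2+x_1\langle s,x\rangle+\langle a,x\rangle+V_{\ell+1}(\alpha+\beta\sin x_1).$$

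The Hessian of $H_\ell$ in $x$ is $I+\mathcal O(\|\theta\|)$, uniformly in $x$. This proves regularity and smoothness of the response.

Let $C=\nabla^2V_{\ell+1}(0)$ and $a'=a+\langle\beta,\nabla V_{\ell+1}(0)\rangle e_1$. The minimizer is $\mathcal O(\|\theta\|)$, so its first-order condition expands as

$$x+\langle s,x\rangle e_1+x_1s+a'+(\beta^\top C\alpha)e_1=\mathcal O(\|\theta\|^3).$$

Hence $x=-a'+\mathcal O(\|\theta\|^2)$. Substituting this back gives

$$V_\ell=-a_1'+\langle s,a'\rangle+s_1a_1'-\beta^\top C\alpha+\mathcal O(\|\theta\|^3).$$

In the linear coordinates $(a',s,\alpha,\beta)$, the quadratic part is a direct sum of two nondegenerate bilinear pairings. This proves the claim.

*Conclusion.* Take a scheme of width $N<N^*$ and error $\epsilon$. Fix $\rho>0$ so that the claim holds for $\|\theta^{(1)}\|\le\rho$. Apply (C1) to the network with one node of each type $\pm\rho e_l$, $l\in[r_1]$, and let $z$ be the resulting state.

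Let $\mathcal B$ be the closed ball of radius $\rho/r_1$ in $\mathbb R^{r_1}$. For $\theta\in\mathcal B$, the frequencies

$$w_\theta(\pm\rho e_l)=\frac1{2r_1}\pm\frac{\theta_l}{2\rho}$$

form a probability vector with mean type $\theta$. The residual at $z$ is a linear function of $\theta$. It therefore vanishes on a subspace $K$ of dimension $N^*+1$, since $r_1-N\ge N^*+1$.

Approximate $w_\theta$ by rational frequencies. Condition (C2) and strong convexity give $|V_1(\theta)-X_1(z)|\le2\epsilon$ on $K\cap\mathcal B$. So the oscillation of $V_1$ on $K\cap\mathcal B$ is at most $4\epsilon$.

A nondegenerate quadratic form on $\mathbb R^{2N^*}$ cannot vanish on a subspace of dimension $N^*+1$. By the claim, the oscillation is therefore positive for every subspace of that dimension. It depends continuously on the subspace, and the Grassmannian is compact, so it has a positive minimum $4c$. Thus $\epsilon\ge c$. ∎
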